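# Where the Growth-Subderivative Formula Can Hold in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the modulus of uniform quadratic growth is the infimum of the strict second subderivative over the unit sphere. Adly and Rockafellar showed that, in Hilbert spaces, this formula holds for $C^2$ functions but can fail at a point for a convex $C^{1,1}$ function. Must it at least hold somewhere? We construct a convex $C^{1,1}$ function on $\ell^2$, twice Gâteaux differentiable everywhere, for which it fails at every point. We then determine which subsets of a separable infinite-dimensional Hilbert space can be the set where the formula holds. They are exactly the analytic sets for proper lower semicontinuous functions, and exactly the $F_{\sigma\delta}$ sets for $C^{1,1}$ functions. Within $C^{1,1}$, they are the residual $F_{\sigma\delta}$ sets when a Fréchet Hessian exists everywhere, and the dense $G_\delta$ sets when the Hessian is strongly continuous. Convex functions realize all these sets. The formula holds throughout the subgradient graph of every $C^{1,1}$ perturbation of the Dirichlet energy on a bounded domain, but it can be destroyed throughout by an arbitrarily small nonlocal $C^{1,\alpha}$ perturbation, for any $\alpha\in(0,1)$.

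**Keywords.** Uniform quadratic growth; strict second subderivative; tilt stability; Hilbert spaces; analytic sets; Dirichlet energy.

**AMS 2020 Subject Classification.** 49J52; 49J53; 49J50; 46G05; 54H05.

**Contents**

1. Introduction
2. Basics
3. From the basic inequality to restrictions on the validity set
4. A counterexample: the formula fails at every point
5. Prescribing the validity set of a $C^{1,1}$ function
6. Non-Lipschitz gradients and an elliptic application
7. Fréchet Hessians and the classification
8. Conclusion and perspectives

## 1 Introduction

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, and let $f:\mathcal H\to(-\infty,\infty]$ be proper and lower semicontinuous, with limiting subdifferential $\partial f$. Two numbers measure the curvature of $f$ at a pair $(\bar x,\bar v)\in\operatorname{gph}\partial f$. This paper determines where they can agree.

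The first is the *modulus of uniform quadratic growth* $\operatorname{uqg}f(\bar x\,|\,\bar v)$. It is the supremum of the levels $s\in\mathbb R$ for which there are open neighborhoods $X\ni\bar x$, $V\ni\bar v$ and a number $\alpha>f(\bar x)$ such that

$$f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac s2\|x'-x\|^2\quad\text{when } x,x'\in X,\ f(x)<\alpha,\ v\in V\cap\partial f(x).\tag{1.1}$$

The second is built from the quotients

$$\Delta^2_\tau f(x\,|\,v)(\xi):=\frac2{\tau^2}\big[f(x+\tau\xi)-f(x)-\tau\langle v,\xi\rangle\big].$$

The *strong strict second subderivative* $d^2_{*,s}f(\bar x\,|\,\bar v)(\bar\xi)$ is their lower limit as $\tau\downarrow0$, $\xi\to\bar\xi$, and $(x,v)\to(\bar x,\bar v)$ *attentively*, that is, within $\operatorname{gph}\partial f$ and with $f(x)\to f(\bar x)$. Allowing $\xi$ to converge only weakly gives $d^2_{*,w}f$. We set

$$\operatorname{crv}f(\bar x\,|\,\bar v):=\inf_{\|\xi\|=1}d^2_{*,s}f(\bar x\,|\,\bar v)(\xi).$$

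The *basic inequality* $\operatorname{uqg}f\le\operatorname{crv}f$ is always true [1, Proposition 3.3]. The *growth-subderivative formula* is the equality

$$\operatorname{uqg}f(\bar x\,|\,\bar v)=\operatorname{crv}f(\bar x\,|\,\bar v).\tag{1.2}$$

In finite dimensions, Hang and Sarabi [8] showed that the two sides are positive simultaneously, and Rockafellar [17] proved (1.2). The Hilbert space case was taken up by Adly and Rockafellar [1]. They proved (1.2) for $C^2$ functions and under a condition of directional compactness. They also found a convex $C^{1,1}$ function on $\ell^2$ that violates it at the origin, and asked for weaker verifiable conditions ensuring it.

Their example has a strongly continuous Hessian, and we shall see that this forces it to satisfy (1.2) on a dense $G_\delta$ set. One might therefore hope that the formula holds generically, at least for convex functions, or when the subdifferential is a compact perturbation of the identity or has compact resolvent. To examine this we introduce the *validity set*

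$$\operatorname{Val}f:=\{x\in\mathcal H\mid \operatorname{uqg}f(x\,|\,v)=\operatorname{crv}f(x\,|\,v)\text{ for some }v\in\partial f(x)\}.$$

Our first result, Theorem 4.3, is a convex $C^{1,1}$ function, twice Gâteaux differentiable everywhere, with $\operatorname{Val}f=\emptyset$. At every point its strict second subderivative is the quadratic form of a coercive compact perturbation of the identity. Yet its modulus vanishes identically.

Our second result, Theorem 7.4, identifies all validity sets. In each row below, every set of the stated kind occurs, even for a convex function, and no other set does.

| Class of functions on $\mathcal H$ | Validity sets |
|---|---|
| proper lower semicontinuous, or $C^1$ | the analytic sets |
| $C^{1,1}$ | the $F_{\sigma\delta}$ sets |
| $C^{1,1}$, twice Fréchet differentiable everywhere | the residual $F_{\sigma\delta}$ sets |
| $C^{1,1}$, with a strongly continuous Hessian | the dense $G_\delta$ sets |
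| $C^2$ (from [1, Corollary 6.2]) | only $\mathcal H$ |

The construction behind the first row has two further consequences. For perturbations of the Dirichlet energy, the compactness criterion of [1] gives the formula whenever the perturbation has a Lipschitz gradient, and no weaker modulus of continuity suffices (Corollary 6.2). Moreover, no condition built from function values by countably many measurable operations is equivalent to the formula, even among convex $C^1$ functions (Corollary 6.3).

Neighborhood criteria for growth, tilt stability and strong monotonicity in infinite dimensions are developed in [6, 11, 14], and criteria for convexity in terms of the finite-dimensional modulus in [15]. The elementary Proposition 3.1 below is of that kind, whereas our concern is the pointwise equality. Points of second-order differentiability of convex functions, in the Gâteaux and Fréchet senses, are studied in [4, 12, 18]. Theorem 4.3 shows that Gâteaux Hessians can exist everywhere without yielding (1.2) anywhere. Non-Borel sets of first-order differentiability points occur in nonseparable spaces [9].

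The model for an exact description of exceptional sets is Zahorski's theorem on nondifferentiability sets [19]. We also borrow three devices: his lemma on approximately continuous functions [20], the use of disjoint nowhere dense sets of positive measure to prescribe generalized derivatives (see [3] for related prescription results), and logarithmic cutoffs that change a second derivative at one point (see [2]).

Section 2 fixes notation, and Section 3 proves the restrictions in the table. Section 4 contains the example with empty validity set. Sections 5, 6 and 7 construct functions with prescribed validity sets.

## 2 Basics

Fix an orthonormal basis $(e_n)_{n\ge1}$. We write $\mathcal H_N$ for the span of $e_1,\dots,e_N$, $P_N$ for the orthogonal projection onto it, and $\mathcal H_\infty:=\bigcup_N\mathcal H_N$. Open balls are denoted by $\mathbb B(x,r)$, and $\xi\otimes\xi$ is the operator $\eta\mapsto\langle\eta,\xi\rangle\xi$. In lower and upper limits as $y\to x$, the value $y=x$ is allowed.

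A vector $v$ belongs to the regular subdifferential $\widehat\partial f(x)$ if $f(x)$ is finite and $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$. It belongs to $\partial f(x)$ if it is the weak limit of a sequence $v_k\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)\in\mathbb R$. When $\partial f(x)$ is a singleton, we omit $v$ from the notation.

The class $C^{1,1}$ consists of the functions with a globally Lipschitz gradient. A *non-Lipschitz modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We write $g\in C^{1,\omega}$ if $g\in C^1$ and $\|\nabla g(x)-\nabla g(y)\|\le\omega(\|x-y\|)$ for $x\neq y$.

A $C^1$ function is *twice Gâteaux* or *twice Fréchet differentiable* if its gradient is differentiable in that sense. Its Hessian is *strongly continuous* if it exists everywhere in the Gâteaux sense and $x\mapsto\nabla^2f(x)\xi$ is continuous for each $\xi$. We set

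$$\ell(x):=\inf_{\|\xi\|=1}\langle\nabla^2f(x)\xi,\xi\rangle .$$

An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. A set is *residual* if its complement is covered by countably many closed nowhere dense sets. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N:=\{1,2,\dots\}^{\mathbb N}$. We use the following facts [10, Sections 14 and 24]:

- Borel sets are analytic, and every uncountable Polish space contains a non-Borel analytic set.
- Analytic sets are preserved by countable unions and intersections, and by continuous images and preimages.
- A real function on a Polish space that is semicontinuous, or is the pointwise limit of a sequence of continuous functions, has a dense $G_\delta$ set of continuity points.

The definitions carry the following semicontinuity properties.

**Lemma 2.1.** *Let $\Gamma:=\{(x,v,f(x))\mid v\in\partial f(x)\}\subset\mathcal H\times\mathcal H\times\mathbb R$. Then $\operatorname{uqg}f$ is lower semicontinuous on $\Gamma$, and $d^2_{*,s}f$ is lower semicontinuous on $\Gamma\times\mathcal H$. If $(x_k,v_k)\to(x,v)$ attentively, $0<\tau_k\to0$ and $\|\xi_k\|=1$, then*

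$$\operatorname{uqg}f(x\,|\,v)\le\liminf_k\Delta^2_{\tau_k}f(x_k\,|\,v_k)(\xi_k).\tag{2.1}$$

*Proof.* Data $s,X,V,\alpha$ satisfying (1.1) at one point of $\Gamma$ serve at all nearby points of $\Gamma$. They also bound the quotients in (2.1) below by $s$ for large $k$. Finally, $d^2_{*,s}f$ is a lower limit taken jointly in all its arguments, and so is lower semicontinuous. $\square$

In the presence of a Hessian, both sides of (1.2) can be read from it.

**Lemma 2.2.** *Let $f\in C^{1,1}$ be twice Gâteaux differentiable everywhere. Then*

$$d^2_{*,s}f(x)(\xi)=\liminf_{y\to x}\langle\nabla^2f(y)\xi,\xi\rangle,\qquad \operatorname{uqg}f(x)=\liminf_{y\to x}\ell(y).\tag{2.2}$$

*Proof.* The restriction of $f$ to a line has a Lipschitz derivative, so

$$\Delta^2_\tau f(y)(\eta)=2\int_0^1(1-t)\langle\nabla^2f(y+t\tau\eta)\eta,\eta\rangle\,dt.\tag{2.3}$$

Since the Hessian is bounded, this gives "$\ge$" in both identities. On the other hand, $\Delta^2_\tau f(y)(\xi)\to\langle\nabla^2f(y)\xi,\xi\rangle$ as $\tau\downarrow0$. Hence $d^2_{*,s}f(y)(\xi)\le\langle\nabla^2f(y)\xi,\xi\rangle$ and $\operatorname{uqg}f(y)\le\ell(y)$. Lemma 2.1 now gives "$\le$". $\square$

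## 3 From the basic inequality to restrictions on the validity set

### 3.1 A neighborhood form of the formula

For $C^1$ functions, (1.2) becomes true after a lower semicontinuous regularization.

**Proposition 3.1.** *If $f\in C^1$, then $\operatorname{uqg}f(x)=\liminf_{y\to x}\operatorname{crv}f(y)$ for every $x$.*

*Proof.* The basic inequality and Lemma 2.1 give "$\le$". Suppose that $\operatorname{crv}f>s$ on an open ball $X\ni x$. For a line $y_t=y+t\xi$ with $\|\xi\|=1$, put $\varphi(t):=f(y_t)-st^2/2$. For $\tau>0$,

$$\frac{\varphi'(t+\tau)-\varphi'(t)}{\tau}=\tfrac12\big[\Delta^2_\tau f(y_t)(\xi)+\Delta^2_\tau f(y_{t+\tau})(-\xi)\big]-s.$$

If $y_{t_0}\in X$, the right side is positive when $t$ and $t+\tau$ are close to $t_0$. Thus $\varphi'$ is locally increasing, hence increasing, on the interval $\{t\mid y_t\in X\}$. This gives (1.1) on $X$. $\square$

In particular, for $f\in C^1$ the gap $\operatorname{crv}f-\operatorname{uqg}f$ has lower limit zero at every point where the modulus is finite. Without smoothness the gap can be infinite everywhere, as the classical crinkled arc [7] shows.

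**Example 3.2.** Let $f$ be the indicator function of the compact arc $\{c_t\mid0\le t\le1\}\subset L^2(0,1)$, where $c_t:=\mathbf 1_{(0,t)}$. We have $\|c_{t'}-c_t\|^2=|t'-t|$. The Cauchy-Schwarz inequality on the interval between $t$ and $t'$ gives $\langle v,c_{t'}-c_t\rangle=o(\|c_{t'}-c_t\|)$ for every $v$. So every vector is a subgradient at $c_t$.

Directions with finite quotients along an admissible sequence are supported in intervals of length tending to zero, so their limit is $0$. Hence $\operatorname{crv}f\equiv\infty$. On the other hand, given $R>0$, every $\bar v$ can be approximated by vectors $v$ equal to $R$ just to the right of $t$ and to $-R$ just to its left. For these, $\langle v,c_{t'}-c_t\rangle=R\|c_{t'}-c_t\|^2$ when $t'$ is near $t$, and (1.1) forces $s\le-2R$. Hence $\operatorname{uqg}f\equiv-\infty$.

### 3.2 Necessary conditions

Each degree of regularity restricts the validity set.

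**Proposition 3.3.** *Let $f$ be proper and lower semicontinuous.*

(i) *The set $\operatorname{Val}f$ is analytic.*

(ii) *If $f\in C^{1,1}$, it is an $F_{\sigma\delta}$ set.*

(iii) *If $f\in C^{1,1}$ is twice Fréchet differentiable everywhere, it is residual.*

(iv) *If $f\in C^{1,1}$ has a strongly continuous Hessian, it is a dense $G_\delta$ set.*

*Proof.* By the basic inequality, the subset of $\Gamma$ on which (1.2) holds is

$$\bigcap_{s,t\in\mathbb Q,\ s<t}\big(\{\operatorname{uqg}f>s\}\cup\{\operatorname{crv}f<t\}\big).\tag{3.1}$$

The sets $\{\operatorname{uqg}f>s\}$ are open in $\Gamma$.

(i) Let $C_{ij}$ be the closed set of triples $(x,v,r)$ such that $f(y)\ge r+\langle v,y-x\rangle-\|y-x\|/i$ for all $y\in\mathbb B(x,1/j)$. The set $\widehat\Gamma$ defined like $\Gamma$ with regular subgradients equals $\{r=f(x)\}\cap\bigcap_i\bigcup_jC_{ij}$, so it is Borel.

A triple $(x,v,r)$ with $r=f(x)$ lies in $\Gamma$ exactly when some sequence $(x_k,v_k,r_k)\in\widehat\Gamma$ satisfies $x_k\to x$, $r_k\to r$, $\sup_k\|v_k\|<\infty$ and $\langle v_k-v,e_n\rangle\to0$ for all $n$. These are Borel conditions, so $\Gamma$ is analytic. By Lemma 2.1, $\{\operatorname{crv}f<t\}$ is the projection of a relatively $F_\sigma$ subset of $\Gamma\times\{\|\xi\|=1\}$. Thus (3.1) is analytic, and so is its projection $\operatorname{Val}f$.

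(ii) Here $\Gamma$ is homeomorphic to $\mathcal H$. If $\nabla f$ is $L$-Lipschitz, the gradient of $\Delta^2_\tau f(x)(\cdot)$ at $\xi$ has norm at most $2L\|\xi\|$. Hence $d^2_{*,s}f(x)(\cdot)$ is continuous, and $\operatorname{crv}f=\inf_i d^2_{*,s}f(\cdot)(\eta_i)$ for a dense sequence $(\eta_i)$ in the unit sphere. Each $\{\operatorname{crv}f<t\}$ is therefore an $F_\sigma$ set, and (3.1) applies.

(iii) The functions $\Delta^2_\tau f(\cdot)(\xi)$ with $\|\xi\|=1$ are $(4L/\tau)$-Lipschitz, so their infimum $\phi_\tau$ is continuous. Fréchet differentiability makes the second-order expansion uniform on the unit sphere. Hence $\phi_{1/n}\to\ell$ pointwise, and $\ell$ is continuous at the points of a residual set. At such a point, (2.2) gives $\operatorname{uqg}f(x)=\ell(x)\ge\operatorname{crv}f(x)$.

(iv) Now (2.2) gives $\operatorname{crv}f=\ell$, which is upper semicontinuous as an infimum of continuous functions. By (2.2) again, $\operatorname{Val}f$ is exactly the set of continuity points of $\ell$. $\square$

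## 4 A counterexample: the formula fails at every point

We lower the curvature of $\frac12\|x\|^2$ in infinitely many coordinate directions, each on its own closed set. These sets approach every point, but no point belongs to two of them.

### 4.1 A second derivative carried by a Cantor set

We use Zahorski's lemma ([20]; see also [5, Chapter II]): if $Z\subset\mathbb R$ is an $F_\sigma$ set having Lebesgue density one at each of its points, there is an approximately continuous function $a$ with $0<a\le1$ on $Z$ and $a=0$ elsewhere. A bounded approximately continuous function is everywhere the derivative of its integral.

**Lemma 4.1.** *There are a compact nowhere dense set $K\subset\mathbb R$ and an everywhere twice differentiable function $\psi:\mathbb R\to\mathbb R$ with compact support such that*

$$-\tfrac12\le\psi''\le1,\qquad\psi''(0)=1,\qquad\psi''=0\text{ outside }K.\tag{4.1}$$

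*The set $K$ contains $0$ and arbitrarily small positive numbers.*

*Proof.* Let $K_0\subset[0,1]$ be compact, nowhere dense and of positive measure. Choose an $F_\sigma$ set $Z$ of density points of $K_0$ having full measure in $K_0$, and take $a$ as above. Translate so that $0\in Z$ and $K_0\subset[-1,1]$. Let $\varphi$ be a second primitive of $\min\{1,a/a(0)\}$, and set

$$\psi(t):=\varphi(t)-\tfrac12\varphi(t-3)-\tfrac12\varphi(t+3),\qquad K:=K_0+\{-3,0,3\}.$$

Then (4.1) holds. Also $\psi(t)=0$ for $|t|\ge4$, since $\varphi$ is affine on each side of $[-1,1]$. If $K$ missed an interval $(0,\varepsilon)$, then $\psi'$ would be constant on $[0,\varepsilon)$, contrary to $\psi''(0)=1$. $\square$

Given $\chi\in C_c^\infty(\mathcal H_N)$, a point $z$, a unit vector $\xi$ and $r\in(0,1]$, define

$$w(x):=r^2\chi(P_Nx)\,\psi\big(\langle x-z,\xi\rangle/r\big).\tag{4.2}$$

By the product rule, $w$ is twice Fréchet differentiable, with

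$$\nabla^2w(x)=\chi(P_Nx)\,\psi''\big(\langle x-z,\xi\rangle/r\big)\,\xi\otimes\xi+R(x),\qquad |w|+\|\nabla w\|+\|R\|\le C_\chi r.\tag{4.3}$$

The operator $R(x)$ is self-adjoint, has range in $\mathcal H_N+\mathbb R\xi$, and is norm-continuous in $x$.

### 4.2 The example

Set $\delta_k:=2^{-k}$ and $\Pi_k:=e_{k+1}\otimes e_{k+1}$ for $k\ge1$. Choose $y_k\in\mathcal H_k$ so that every point of $\mathcal H$ is a cluster point of $(y_k)$. We construct closed balls $B_k\subset\mathcal H_k$ and numbers $r_k>0$ such that the closed sets

$$E_k:=\{x\mid P_kx\in B_k,\ \langle x,e_{k+1}\rangle\in r_kK\}$$

are pairwise disjoint.

At step $k$, membership in $E_1,\dots,E_{k-1}$ depends only on $P_kx$, and the traces of these sets on $\mathcal H_k$ are nowhere dense. We can therefore choose $B_k$ disjoint from them, with center $z_k$ satisfying $\|z_k-y_k\|\le1/k$. Take a smooth $\chi_k:\mathcal H_k\to[0,1]$ supported in $B_k$, with $\chi_k(z_k)=1$. Let $w_k$ and $R_k$ be given by (4.2) and (4.3) for $\chi_k,z_k,e_{k+1},r_k$, where $r_k$ is so small that $C_{\chi_k}r_k\le\delta_k/4$. Define

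$$f(x):=\tfrac12\|x\|^2-\sum_{k\ge1}(1-\delta_k)w_k(x).\tag{4.4}$$

**Lemma 4.2.** *The function $f$ is convex, belongs to $C^{1,1}$, and is twice Gâteaux differentiable everywhere. The range of $\nabla f-\mathrm{Id}$ is relatively compact, and*

$$\nabla^2f(x)=\mathrm{Id}-R(x)-\sum_kb_k(x)\Pi_k.\tag{4.5}$$

*Here $R(x)$ is compact, self-adjoint and norm-continuous in $x$, with $\|R(x)\|\le\frac14$. The function $b_k$ vanishes outside $E_k$ and satisfies $-\frac12\le b_k\le1-\delta_k$. Moreover, for all $x$ and $k$,*

$$\mathrm{Id}-R(x)-(1-\delta_k)\Pi_k\ge\tfrac12\delta_k\,\mathrm{Id},\qquad\|\nabla^2f(z_k)e_{k+1}\|\le\tfrac32\delta_k.\tag{4.6}$$

*Proof.* The series (4.4) and the series of gradients converge uniformly. So $f\in C^1$, and $\nabla f-\mathrm{Id}$ is a uniform limit of bounded maps with finite-dimensional ranges. Set

$$R:=\sum_k(1-\delta_k)R_k,\qquad b_k(x):=(1-\delta_k)\chi_k(P_kx)\,\psi''\big(\langle x,e_{k+1}\rangle/r_k\big).$$

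Since $\|\sum_{k\ge n}b_k(x)\Pi_k\xi\|\le\|\xi-P_n\xi\|$, the series of Hessians applied to a fixed $\xi$ converges uniformly in $x$. Termwise differentiation along lines gives (4.5).

The terms of $R(x)$ with index less than $k$ act in $\mathcal H_k$, vanish on its orthogonal complement, and have total norm at most $\frac14$. With only these terms, the first operator in (4.6) is at least $\delta_k\mathrm{Id}$ and maps $e_{k+1}$ to $\delta_ke_{k+1}$. The other terms have total norm at most $\delta_k/2$. Since $b_k(z_k)=1-\delta_k$, both estimates follow.

At most one $b_k(x)$ is nonzero, so $0\le\nabla^2f\le2\,\mathrm{Id}$. Thus $f$ is convex and $\nabla f$ is Lipschitz. $\square$

### 4.3 A strict gap at every point

Put $c(x):=\delta_k/2$ if $x\in E_k$, and $c(x):=3/4$ if $x$ belongs to no $E_k$.

**Theorem 4.3.** *The function (4.4) has the following properties at every $x\in\mathcal H$.*

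(i) *One has $\operatorname{uqg}f(x)=0$.*

(ii) *There is a compact self-adjoint operator $C_x$ such that, for all $\xi$,*

$$d^2_{*,s}f(x)(\xi)=d^2_{*,w}f(x)(\xi)=\langle(\mathrm{Id}+C_x)\xi,\xi\rangle\ge c(x)\|\xi\|^2 .$$

(iii) *If $x_j\to x$, $u_j\rightharpoonup u$ and $\nabla^2f(x_j)u_j\rightharpoonup u^*$, then $\langle u^*,u\rangle\ge c(x)\|u\|^2$.*

*In particular, $\operatorname{Val}f=\emptyset$.*

*Proof.* The points $z_k$ cluster at $x$, so (i) follows from convexity, (2.2) and (4.6).

Set $\beta_k:=\limsup_{y\to x}b_k(y)$ and $C_x:=-R(x)-\sum_k\beta_k\Pi_k$. If $x\notin E_k$, then $b_k$ vanishes near $x$. So at most one $\beta_k$ is nonzero, and $\mathrm{Id}+C_x\ge c(x)\mathrm{Id}$ by Lemma 4.2. By dominated convergence, the sum of $b_k(y)\langle\Pi_k\xi,\xi\rangle$ over the indices with $x\notin E_k$ tends to zero as $y\to x$. Now (2.2) gives the formula for $d^2_{*,s}f$.

Let $L_j$ be a weighted average of Hessians over a segment, the segments shrinking to $x$. It has the form (4.5) with averaged coefficients. After a diagonal extraction, $L_j$ therefore converges strongly to an operator $L\ge\mathrm{Id}+C_x$. If $\xi_j\rightharpoonup\xi$, the nonnegativity of $L_j$ gives

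$$\langle L_j\xi_j,\xi_j\rangle\ge2\langle\xi_j,L_j\xi\rangle-\langle L_j\xi,\xi\rangle\longrightarrow\langle L\xi,\xi\rangle .$$

By (2.3), this yields $d^2_{*,w}f(x)\ge d^2_{*,s}f(x)$. The opposite inequality holds by definition, which proves (ii). For (iii), take $L_j=\nabla^2f(x_j)$. Along the subsequence, $\langle u^*,u\rangle=\lim\langle u_j,L_ju\rangle=\langle Lu,u\rangle$. $\square$

**Remark 4.4.** In finite dimensions, a minimizer of a convex function is tilt-stable exactly when the limiting coderivative of the subdifferential is positive definite [16]. In our example, the regular coderivative of $\nabla f$ at $y$, applied to $u$, contains no vector other than $\nabla^2f(y)u$. By (iii), the limiting coderivative is thus coercive at every point, even when formed with weak limits in both variables. Yet (4.6) shows that $(\nabla f)^{-1}$ is Lipschitz near no point. So no linear perturbation of $f$ has a tilt-stable minimizer.

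## 5 Prescribing the validity set of a $C^{1,1}$ function

### 5.1 Inserting directions of low curvature

To prepare for Section 6, we allow an unbounded quadratic part. Let $A$ be the self-adjoint operator with $Ae_n=\lambda_ne_n$, where $\lambda_n\ge1$, and set

$$Q(x):=\tfrac12\sum_n\lambda_n\langle x,e_n\rangle^2\in[0,\infty].$$

Give $D(A)$ the norm $\|Ax\|$. It is complete, and $\mathcal H_\infty$ is dense in it. For $g\in C^1$, the sum rule [13, Proposition 1.107(ii)] shows that $\partial(Q+g)(x)$ equals $\{Ax+\nabla g(x)\}$ on $D(A)$ and is empty elsewhere. Attentive convergence is then convergence in $D(A)$.

A logarithmic cutoff lets us reset a Hessian at one point.

**Lemma 5.1.** *Let $p$ be $C^2$ near a point $z$ of a Euclidean space, and let $M,\varepsilon>0$. There is a constant $L$ such that, for every small $\rho>0$, some $h\in C_c^\infty(\mathbb B(z,\rho))$ satisfies $\|\nabla^2h\|\le L$ and $\nabla^2(p+h)(z)=M\,\mathrm{Id}$, while $\nabla^2(p+h)$ stays within $\varepsilon$ of the segment $[\nabla^2p(z),M\,\mathrm{Id}]$ on $\mathbb B(z,\rho)$.*

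*Proof.* Assume $z=0$, and set $D:=M\,\mathrm{Id}-\nabla^2p(0)$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\gamma\in(0,1]$, put $\chi(y):=\vartheta(\gamma\log(\rho/\|y\|))$, with $\chi(0):=1$. Then

$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\|\nabla^2\chi(y)\|\le C\gamma .$$

Hence $h(y):=\frac12\chi(y)\langle Dy,y\rangle$ satisfies $\|\nabla^2h-\chi D\|\le C'\gamma\|D\|$, with $C'$ independent of $\rho$ and $\gamma$. Fix $\gamma$ so that this bound is at most $\varepsilon/2$. Then take $\rho$ so small that $\|\nabla^2p-\nabla^2p(0)\|\le\varepsilon/2$ on the ball. $\square$

The next result inserts curvature about $\delta_k$ in a direction $\xi_k$ near a point $y_k$. The parameter $M_k$ controls the curvature in transverse directions.

**Proposition 5.2.** *Let $\omega$ be a non-Lipschitz modulus and let $\varepsilon>0$. For $k\ge1$, let $y_k,\xi_k\in\mathcal H_\infty$ with $\|\xi_k\|=1$, and let $0<\delta_k\le1\le M_k$.*

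*There is $g\in C^{1,\omega}$, with $|g|+\|\nabla g\|\le\varepsilon$ and $\nabla g(\mathcal H)$ relatively compact, such that $f:=Q+g$ is convex. There are also pairwise disjoint closed sets $E_k$, strictly increasing integers $N_k$, points $z_k$ and steps $\tau_k\in(0,1/k]$, with $y_k,\xi_k,z_k\in\mathcal H_{N_k}$, such that the following hold.*

(a) *One has $\|A(z_k-y_k)\|\le1/k$, and $\|P_{N_k}x-y_k\|\le2/k$ for $x\in E_k$.*

(b) *One has $\Delta^2_{\tau_k}f(z_k)(\xi_k)\le2\delta_k$.*

(c) *Set*

$$q_k(\eta):=\delta_k\langle\eta,\xi_k\rangle^2+M_k\|P_{N_k}\eta-\langle\eta,\xi_k\rangle\xi_k\|^2+\|\eta-P_{N_k}\eta\|^2 .$$

*For all $x\in D(A)$, $\eta\in\mathcal H$ and $\tau>0$,*

$$2\Delta^2_\tau f(x)(\eta)\ge\inf\Big(\{\|\eta\|^2\}\cup\{q_k(\eta)\mid E_k\cap[x,x+\tau\eta]\ne\emptyset\}\Big).$$

(d) *If $A=\mathrm{Id}$ and $M_k=1$ for all $k$, then $\nabla f$ is $2$-Lipschitz.*

*Proof.* Set $\sigma_k:=\frac12+2^{-k-1}$ and $\varepsilon_k:=2^{-k-2}\delta_k$. Starting from $g_0=0$ and $N_0=0$, we construct functions $g_k$ depending only on $P_{N_k}x$. Each is twice Fréchet differentiable with bounded Hessian, and is $C^2$ outside $E_1\cup\dots\cup E_k$. Membership in $E_k$ depends only on $P_{N_k}x$, and $E_k\cap\mathcal H_N$ is nowhere dense in $\mathcal H_N$ for $N\ge N_k$.

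Write $f_k:=Q+g_k$ and $f_k''(x)(\eta):=2Q(\eta)+\langle\nabla^2g_k(x)\eta,\eta\rangle$. We maintain the inequalities

$$f_k''(x)\ge\sigma_kq_l\quad(x\in E_l,\ l\le k),\qquad f_k''(x)\ge\sigma_k\|\cdot\|^2\quad(x\notin E_1\cup\dots\cup E_k).\tag{5.1}$$

*Step 1: the location.* Choose $N=N_k>N_{k-1}$ with $y_k,\xi_k\in\mathcal H_N$. Let $p$ be the restriction of $f_{k-1}$ to $\mathcal H_N$, so that

$$f_{k-1}(x)=p(P_Nx)+Q(x-P_Nx).$$

Choose $z_k\in\mathcal H_N$ outside the earlier sets, with $\|A(z_k-y_k)\|\le1/k$. Let $L$ be the constant of Lemma 5.1 for $p,z_k,M_k,\varepsilon_k$, and put $L_k:=L+M_k+1$. Choose $\rho\le1/k$ so small that the lemma applies, the closed ball of radius $\rho$ about $z_k$ in $\mathcal H_N$ misses the earlier sets, and

$$2L_k\rho\le2^{-k}\varepsilon,\qquad L_kt\le2^{-k}\omega(t)\quad\text{for }0<t\le2\rho.\tag{5.2}$$

*Step 2: the correction.* Take $h$ from Lemma 5.1. Choose a closed ball $B\subset\mathbb B(z_k,\rho)$ of $\mathcal H_N$, centered at $z_k$, on which $\|\nabla^2(p+h)-M_k\mathrm{Id}\|\le\varepsilon_k$. Let $\chi:\mathcal H_N\to[0,1]$ be smooth, supported in $B$ and equal to $1$ near $z_k$. Define $w$ by (4.2) for $\chi,z_k,\xi_k$, with $r$ so small that $M_kC_\chi r\le\varepsilon_k$. Set

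$$g_k:=g_{k-1}+h\circ P_N-(M_k-\delta_k)w,\qquad E_k:=\{x\mid P_Nx\in B,\ \langle x-z_k,\xi_k\rangle\in rK\}.$$

The stated structural properties and (a) hold, and $g_k=g_{k-1}$ near the earlier sets.

*Step 3: the Hessian bounds.* The form $f_k''(x)$ splits along $\mathcal H_N\oplus\mathcal H_N^\perp$, and its second part is at least $\|\cdot\|^2$. So it suffices to consider the block on $\mathcal H_N$.

For $x\in E_k$, (4.1) and (4.3) bound this block below by $q_k-2\varepsilon_k\|\cdot\|^2$. Since $q_k\ge\delta_k\|\cdot\|^2$, this is at least $(1-2^{-k-1})q_k\ge\sigma_kq_k$. If $x\notin E_k$ and $\|P_Nx-z_k\|<\rho$, the rank-one term in (4.3) vanishes. Lemma 5.1 then gives the lower bound $(\sigma_{k-1}-2\varepsilon_k)\|\cdot\|^2\ge\sigma_k\|\cdot\|^2$. Nothing changes at the other points, so (5.1) holds.

In case (d), the same induction gives the upper bound $(2-\sigma_k)\|\cdot\|^2$ outside $E_1\cup\dots\cup E_k$. On $E_k$, the inequality $\psi''\ge-\frac12$ gives the upper bound $(\frac32+2\varepsilon_k)\|\cdot\|^2$. So each $\nabla f_k$ is $2$-Lipschitz.

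*Step 4: a small quotient.* By construction, $f_k''(z_k)(\xi_k)=\delta_k$. By Lemma 4.1, we can choose a small positive $\tau_k\in rK$ such that $z_k+\tau_k\xi_k\in E_k$ and $\Delta^2_{\tau_k}f_k(z_k)(\xi_k)\le2\delta_k$. Also $z_k\in E_k$. Later corrections vanish near $E_k$, so they leave this quotient unchanged.

*Step 5: the limit.* On $\mathcal H_N$, the function $u_k:=g_k-g_{k-1}$ is supported in a ball of radius $\rho$ and satisfies $\|\nabla^2u_k\|\le L_k$. Hence

$$|u_k|+\|\nabla u_k\|\le2L_k\rho,\qquad\|\nabla u_k(x)-\nabla u_k(y)\|\le L_k\min\{\|x-y\|,2\rho\}.$$

By (5.2) and the monotonicity of $\omega$, the function $g:=\sum_ku_k$ belongs to $C^{1,\omega}$ and satisfies the required bound. Its gradient is a uniform limit of bounded maps with finite-dimensional ranges.

Each $f_k$ is convex and satisfies (c), by (5.1) and Taylor's formula along lines. When $Q(\eta)=\infty$, the quotient is infinite and there is nothing to check. Convexity, (b), (c) and (d) pass to the limit. $\square$

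We record two consequences for sequences of indices $k_j\to\infty$. By (a),

$$x_j\in E_{k_j},\ \ x_j\to x\quad\Longrightarrow\quad y_{k_j}\to x\text{ in }\mathcal H.\tag{5.3}$$

If $y_{k_j}\to x$ in $D(A)$ and $\delta_{k_j}\to\delta$, then convexity, (a), (b) and (2.1) give

$$0\le\operatorname{uqg}f(x)\le2\delta,\qquad\text{and}\qquad d^2_{*,s}f(x)(\xi)\le2\delta\ \text{ if also }\xi_{k_j}\to\xi.\tag{5.4}$$

### 5.2 Realization of the $F_{\sigma\delta}$ sets

The strict second subderivative detects low curvature that is inserted repeatedly in one direction. This lets us restore the formula on a prescribed set.

**Theorem 5.3.** *For every $F_{\sigma\delta}$ set $S\subset\mathcal H$, there is a convex $f\in C^{1,1}$ with $\operatorname{uqg}f\equiv0$ and $\operatorname{Val}f=S$.*

*Proof.* Write

$$S=\bigcap_{i\ge1}S_i,\qquad S_1\supset S_2\supset\cdots,\qquad S_i=\bigcup_{l\ge1}F_{il}\quad\text{with }F_{il}\text{ closed}.\tag{5.5}$$

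Partition the positive integers into infinite sets $I_0$ and $I_{il}$, one for each nonempty $F_{il}$. Apply Proposition 5.2 with $A=\mathrm{Id}$, $M_k=1$ and the following data.

- On $I_0$, take $\delta_k=1/k$, let $(y_k)$ cluster at every point of $\mathcal H$, and let the $\xi_k$ be distinct basis vectors of odd index.
- On $I_{il}$, take $\delta_k=1/i$, let $(y_k)$ have cluster set exactly $F_{il}$, and let $\xi_k=e_{n(i,l)}$, where the $n(i,l)$ are distinct even integers.

To obtain such a sequence $(y_k)$, list a countable dense subset of the desired cluster set, each point infinitely often, and approximate the term of index $k$ within $1/k$ from $\mathcal H_\infty$.

By (5.4), $\operatorname{uqg}f\equiv0$ and $\operatorname{crv}f\le2/i$ on $S_i$. Thus $S\subset\operatorname{Val}f$.

Now let $x\notin S$, say $x\notin S_{i_0}$. Choose $c\in(0,1/i_0]$ such that $c\le\delta_k$ for the index $k$ with $x\in E_k$, if there is one. We claim that, for each $N$, some neighborhood of $x$ meets no $E_k$ having both $\delta_k<c$ and $\xi_k\in\mathcal H_N$.

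Otherwise there are such indices $k_j$ and points $x_j\in E_{k_j}$ tending to $x$. No index occurs infinitely often, by the choice of $c$ and the closedness of $E_k$. So $k_j\to\infty$. Only finitely many directions are available, so a subsequence of $(k_j)$ lies in one set $I_{il}$. By (5.3), $x\in F_{il}\subset S_i$. Then $i<i_0$ and $\delta_{k_j}=1/i>c$, a contradiction.

Every $E_k$ meeting this neighborhood has $\delta_k\ge c$ or $\xi_k\perp\mathcal H_N$. In both cases,

$$q_k(\eta)=\|\eta\|^2-(1-\delta_k)\langle\eta,\xi_k\rangle^2\ge c\|P_N\eta\|^2.$$

By (c), $d^2_{*,s}f(x)(\eta)\ge\frac c2\|P_N\eta\|^2$. Letting $N\to\infty$ gives $\operatorname{crv}f(x)\ge c/2>0$. $\square$

## 6 Non-Lipschitz gradients and an elliptic application

### 6.1 Realization of the analytic sets

When $M_k\to\infty$, the subderivative detects the directions $\xi_k$ only through their norm limits. The unit sphere contains a closed copy of $\mathcal N$, so these limits can encode any analytic set.

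**Theorem 6.1.** *Let $A$ and $Q$ be as in Section 5.1, let $\omega$ be a non-Lipschitz modulus, and let $\varepsilon>0$. For every analytic set $S\subset D(A)$ there is $g\in C^{1,\omega}$, with $|g|+\|\nabla g\|\le\varepsilon$ and $\nabla g(\mathcal H)$ relatively compact, such that $f=Q+g$ is convex,*

$$\operatorname{uqg}f=0\ \text{ on }D(A),\qquad\operatorname{Val}f=S.$$

*Proof.* Suppose first that $S\ne\emptyset$, and write $S=\Phi(\mathcal N)$ with $\Phi:\mathcal N\to D(A)$ continuous. Choose distinct positive integers $n(i,l)$, $i,l\ge1$, and set

$$\iota(\nu):=\sum_{i\ge1}2^{-i/2}e_{n(i,\nu(i))},\qquad\nu\in\mathcal N.$$

These are unit vectors, and

$$\|\iota(\nu)-\iota(\nu')\|^2=2\sum_{\nu(i)\ne\nu'(i)}2^{-i}.$$

Thus $\iota$ is continuous, and a sequence in $\mathcal N$ converges whenever its image does.

Apply Proposition 5.2 with $M_k=k$, $\delta_k=1/k$ and the following data.

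- For odd $k$, let $\xi_k=e_k$, and let $(y_k)$ cluster at every point of $D(A)$ in the norm of that space.
- For even $k$, choose points $\nu_k$ clustering at every point of $\mathcal N$. Take $y_k,\xi_k\in\mathcal H_\infty$ with $\|\xi_k\|=1$, $\|A(y_k-\Phi(\nu_k))\|\le1/k$ and $\|\xi_k-\iota(\nu_k)\|\le1/k$.

By (5.4), the modulus vanishes on $D(A)$, and $d^2_{*,s}f(\Phi(\nu))(\iota(\nu))=0$ for every $\nu$. Hence $S\subset\operatorname{Val}f$.

Conversely, let $x\in\operatorname{Val}f$, so that $\operatorname{crv}f(x)=0$. Choose $c\in(0,1)$ with $c<\delta_k$ if $x\in E_k$. There is a unit vector $\eta$ with $2d^2_{*,s}f(x)(\eta)<c$. By (c), there are directions $\eta_j\to\eta$, indices $k_j$ and points $x_j\in E_{k_j}$ such that

$$x_j\to x,\qquad q_{k_j}(\eta_j)<c.$$

If an index $k$ occurred infinitely often, we would have $x\in E_k$ and $\delta_k\le q_k(\eta)\le c$, contrary to the choice of $c$. Thus $k_j\to\infty$, and $y_{k_j}\to x$ by (5.3).

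Since $M_{k_j}\to\infty$ and $P_{N_{k_j}}\eta_j\to\eta$, the bound on $q_{k_j}(\eta_j)$ forces $\langle\eta_j,\xi_{k_j}\rangle\xi_{k_j}\to\eta$. Along a subsequence, $\xi_{k_j}$ therefore converges to $\eta$ or to $-\eta$. The indices are then eventually even, and $\nu_{k_j}$ converges to some $\nu\in\mathcal N$. Consequently $x=\lim y_{k_j}=\Phi(\nu)\in S$.

If $S=\emptyset$, use the rule for odd indices at every $k$. Then $(\xi_k)$ has no convergent subsequence, and the same argument gives $\operatorname{Val}f=\emptyset$. $\square$

### 6.2 Perturbations of the Dirichlet energy

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and take $\mathcal H=L^2(\Omega)$. Let $Q_\Omega(u):=\frac12\int_\Omega|\nabla u|^2dx$ on $H_0^1(\Omega)$ and $Q_\Omega:=\infty$ elsewhere. Its subdifferential is the Dirichlet Laplacian $A_\Omega$.

We use the following consequence of [1, Proposition 5.4 and Theorem 5.5]. Let $W$ be a Banach space compactly embedded in $\mathcal H$, with $\|\xi\|_W:=\infty$ outside $W$. If there are $c,C>0$ such that all quotients of $f$ satisfy $\Delta^2_\tau f(x\,|\,v)(\xi)\ge c\|\xi\|_W^2-C$ for $\|\xi\|=1$, then (1.2) holds throughout the graph.

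**Corollary 6.2.** (i) *For every $g\in C^{1,1}(L^2(\Omega))$, one has $\operatorname{Val}(Q_\Omega+g)=D(A_\Omega)$.*

(ii) *Let $\omega$ be a non-Lipschitz modulus, let $\varepsilon>0$, and let $S\subset D(A_\Omega)$ be analytic, possibly empty. There is $g\in C^{1,\omega}(L^2(\Omega))$ with $|g|+\|\nabla g\|\le\varepsilon$ such that $Q_\Omega+g$ is convex, has compact sublevel sets, and has validity set $S$.*

*Proof.* If $\nabla g$ is $L$-Lipschitz, the quotients of $Q_\Omega+g$ at unit vectors are at least $2Q_\Omega(\xi)-L$. The criterion applies with $W=H_0^1(\Omega)$, which proves (i).

For (ii), use a basis of eigenfunctions, and let $\lambda_1>0$ be the lowest eigenvalue. Apply Theorem 6.1 to $A_\Omega/\lambda_1$, $\omega/\lambda_1$ and $\varepsilon/\lambda_1$, and multiply the resulting function by $\lambda_1$. Its sublevel sets are closed in $L^2(\Omega)$ and bounded in $H_0^1(\Omega)$, hence compact. $\square$

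The perturbation in (ii) is built from spectral coordinates. We do not claim that it is an integral functional.

### 6.3 No exact measurable test

Let $\mathcal C$ be the set of convex $C^1$ functions on $\mathcal H$ with $f(0)=0$ and $\nabla f(0)=0$. Give it the $\sigma$-algebra $\mathcal A$ generated by the evaluations $f\mapsto f(y)$.

Gradients and difference quotients are $\mathcal A$-measurable functions of $f$. So are $\operatorname{uqg}f(x)$ and $d^2_{*,s}f(x)(\xi)$ for fixed $x,\xi$, because continuity reduces their definitions to countable families of quotients. Thus $\mathcal A$ contains every condition formed from inequalities between such quantities by countably many limits and logical operations.

**Corollary 6.3.** *The set $\{f\in\mathcal C\mid0\in\operatorname{Val}f\}$ does not belong to $\mathcal A$.*

*Proof.* Theorem 6.1 with $A=\mathrm{Id}$ gives a convex $C^1$ function $f$ whose validity set is not Borel. Put

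$$f_x(y):=f(x+y)-f(x)-\langle\nabla f(x),y\rangle .$$

The map $x\mapsto f_x$ is measurable from the Borel sets of $\mathcal H$ to $\mathcal A$, since $f_x(y)$ is continuous in $x$. The preimage of the set in question is $\operatorname{Val}f$. $\square$

## 7 Fréchet Hessians and the classification

By Proposition 3.3(iii), the preceding constructions cannot in general be made twice Fréchet differentiable. We use instead shallow smooth corrections that lower the curvature in all but finitely many coordinate directions.

### 7.1 The construction

**Lemma 7.1.** *Let $D=\mathrm{Id}-(1-\varepsilon)P_N$ with $0<\varepsilon\le1$, and let $B$ be a closed ball with center $z$ and radius $\rho$. There are smooth functions $h:\mathcal H\to\mathbb R$ and $b:\mathcal H\to[0,1]$, supported in $B$, with $|h|\le\rho^2$, $\|\nabla h\|\le\rho$ and $b(z)=1$, such that for all $x$ and $\xi$:*

(a) *$\nabla^2h(x)+b(x)\mathrm{Id}$ is nonnegative and of finite rank;*

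(b) *$\nabla^2h(x)\ge-D$, with equality at $x=z$;*

(c) *$\|\nabla^2h(x)\xi\|\le4\|D^{1/2}\xi\|$.*

*Proof.* Choose $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $[\frac12,\infty)$, $0\le\theta''\le3$ and $\theta'(0)=-1$. Put $r:=\rho\sqrt\varepsilon$, $y:=x-z$ and $t:=\langle Dy,y\rangle/(2r^2)$. Set $h(x):=r^2\theta(t)$ and $b(x):=-\theta'(t)$. Then

$$\nabla h(x)=-b(x)Dy,\qquad\nabla^2h(x)=-b(x)D+r^{-2}\theta''(t)\,Dy\otimes Dy.$$

On the support we have $\|D^{1/2}y\|\le r$. Hence $\|y\|\le\rho$, $\|Dy\|\le r$ and $|\langle Dy,\xi\rangle|\le r\|D^{1/2}\xi\|$ there. All assertions follow. $\square$

Let $S\ne\mathcal H$ be a residual $F_{\sigma\delta}$ set, written as in (5.5). Cover its complement by nonempty closed nowhere dense sets $K_1\subset K_2\subset\cdots$. Put $j(x):=\min\{j\mid x\in K_j\}$, with $j(x):=\infty$ if there is no such $j$, and let $8^{-\infty}:=0$.

Assign to each $n\ge1$ a type from the following table, so that every type occurs infinitely often.

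| Type | $j_n$ | Location of $p_n$ | $d_n$ | $N_n$ |
|---|---|---|---|---|
| $(j)$ | $j$ | $K_j$ | $8^{-j}$ | $n$ |
| $(j,i,l)$, when $K_j\cap F_{il}\ne\emptyset$ | $j$ | $K_j\cap F_{il}$ | $(1-1/i)8^{-j}$ | $i+l$ |

Within each type, choose the points $p_n$ in the indicated set so that they cluster at each of its points.

Since the $K_j$ are nowhere dense, we can successively choose closed balls $B_n\subset\mathbb B(p_n,1/n)$, with centers $z_n$ and radii $\rho_n\le2^{-n}$, such that

$$\operatorname{dist}(B_n,K_{n+j_n})\ge2^n\rho_n,\qquad B_n\cap B_m=\emptyset\ \text{ whenever }m<n\text{ and }p_n\notin B_m.\tag{7.1}$$

If $m<n$ and the two balls meet, then $p_n\in B_m\cap K_{j_n}$, whereas $B_m$ misses $K_{m+j_m}$. Thus

$$m<n,\ \ B_m\cap B_n\ne\emptyset\quad\Longrightarrow\quad j_n>m+j_m.\tag{7.2}$$

Let $h_n,b_n$ be given by Lemma 7.1 for $B_n$ and $D_n:=\mathrm{Id}-(1-1/n)P_{N_n}$. Define

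$$f(x):=\tfrac12\|x\|^2+\sum_nd_nh_n(x).\tag{7.3}$$

**Lemma 7.2.** *The function (7.3) is strongly convex, belongs to $C^{1,1}$, and is twice Fréchet differentiable everywhere. Its Hessian is obtained termwise. Moreover, $\ell(x)=1-\sum_nd_nb_n(x)$, and $\nabla^2f(x)-\ell(x)\mathrm{Id}$ is compact.*

*Proof.* The series and the series of gradients converge uniformly. Set $G_j:=\sum_{j_n=j}d_nh_n$. By (7.2), the balls in this sum are disjoint. They form a locally finite family outside $K_j$, so $G_j$ is smooth there.

Let $x\in K_j$. None of these balls contains $x$, and (7.1) gives $\|\nabla h_n(y)\|\le2^{-n}\|y-x\|$ for $y\in B_n$. Hence $\nabla G_j$ has Fréchet derivative zero at $x$.

So $\nabla G_j$ is Fréchet differentiable everywhere, and $\|\nabla^2G_j\|\le4\cdot8^{-j}$ by Lemma 7.1(c). We can therefore differentiate $\sum_j\nabla G_j$ termwise, and $f\in C^{1,1}$. By Lemma 7.1(a), the operator $\nabla^2f(x)-(1-\sum_nd_nb_n(x))\mathrm{Id}$ is compact and nonnegative. Its quadratic form has infimum zero on the unit sphere, which identifies $\ell(x)$. In particular, $\ell\ge6/7$. $\square$

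### 7.2 Computation of the gap

In this subsection, the supremum of an empty set of nonnegative numbers is taken to be $0$.

**Proposition 7.3.** *Set $s(x):=\sup\{1-1/i\mid x\in S_i\}$. For the function (7.3) and every $x\in\mathcal H$,*

$$\operatorname{uqg}f(x)=\ell(x)-8^{-j(x)},\qquad\operatorname{crv}f(x)=\ell(x)-8^{-j(x)}s(x).\tag{7.4}$$

*Proof.* Fix $x$ and a unit vector $\xi$. Put

$$\Lambda_m:=\sup\{d_n\langle D_n\xi,\xi\rangle\mid n>m,\ \|p_n-x\|\le2/m\},\qquad\Lambda(\xi):=\lim_m\Lambda_m .$$

Define $\Lambda^*$ in the same way, with $d_n$ in place of $d_n\langle D_n\xi,\xi\rangle$. We first prove that

$$d^2_{*,s}f(x)(\xi)=\langle\nabla^2f(x)\xi,\xi\rangle-\Lambda(\xi),\qquad\operatorname{uqg}f(x)=\ell(x)-\Lambda^*.\tag{7.5}$$

The operator $T_m:=\mathrm{Id}+\sum_{n\le m}d_n\nabla^2h_n$ is norm-continuous, and $T_m(x)\to\nabla^2f(x)$. For a point $y$, let $n(y)$ be the first index $n>m$ with $y\in B_n$. By (7.2), the subsequent such indices have distinct values $j_n>m$. Their weights $d_n$ thus add up to at most $8^{-m}$, and

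$$\big\|\nabla^2f(y)-T_m(y)-d_{n(y)}\nabla^2h_{n(y)}(y)\big\|\le4\cdot8^{-m}.\tag{7.6}$$

The term with $n(y)$ is omitted if there is no such index.

If $\|y-x\|\le1/m$, then $\|p_{n(y)}-x\|\le2/m$. By (2.2) and Lemma 7.1(b),

$$d^2_{*,s}f(x)(\xi)\ge\langle T_m(x)\xi,\xi\rangle-\Lambda_m-4\cdot8^{-m}.$$

Letting $m\to\infty$ gives "$\ge$" in the first identity of (7.5).

If $\Lambda(\xi)=0$, the reverse inequality follows by taking $y=x$ in (2.2). Otherwise, choose a subsequence with $p_n\to x$ and $d_n\langle D_n\xi,\xi\rangle\to\Lambda(\xi)$, and fix $m$ with $8^{-m}<\Lambda(\xi)$. Eventually $d_n>8^{-m}$, which forces $n(z_n)=n$. Using (7.6) at $y=z_n$, we get

$$d^2_{*,s}f(x)(\xi)\le\langle T_m(x)\xi,\xi\rangle-\Lambda(\xi)+4\cdot8^{-m}.$$

Let $m\to\infty$ again. The second identity of (7.5) follows by the same two steps from $0\le b_n\le1=b_n(z_n)$ and

$$\Big|\ell(y)-1+\sum_{n\le m}d_nb_n(y)+d_{n(y)}b_{n(y)}(y)\Big|\le8^{-m}.$$

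It remains to evaluate the limits. If $p_n\to x$ along a subsequence on which $d_n$ stays away from zero, then $j_n$ is bounded. We may take it equal to a constant $j$, and then $x\in K_j$. Hence $\Lambda^*\le8^{-j(x)}$. When $j(x)$ is finite, the indices of type $(j(x))$ give equality.

Next, $\langle D_n\xi,\xi\rangle=\|\xi-P_{N_n}\xi\|^2+O(1/n)$. A positive limit of $d_n\langle D_n\xi,\xi\rangle$ thus requires both $j_n$ and $N_n$ to be bounded. A further subsequence then has a single type $(j,i,l)$, with $x\in K_j\cap F_{il}$. Conversely, each such type supplies a subsequence with $p_n\to x$. Therefore

$$\Lambda(\xi)=8^{-j(x)}\sup\big\{(1-1/i)\|\xi-P_{i+l}\xi\|^2\ \big|\ x\in F_{il}\big\}.$$

This gives $\operatorname{crv}f(x)\ge\ell(x)-8^{-j(x)}s(x)$. As $N\to\infty$, we have $\Lambda(e_N)\to8^{-j(x)}s(x)$, and $\langle\nabla^2f(x)e_N,e_N\rangle\to\ell(x)$ by Lemma 7.2. This proves equality. $\square$

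### 7.3 Conclusion: all validity sets

The constructions match the restrictions of Section 3.

**Theorem 7.4.** *Let $S$ be a subset of a real, separable, infinite-dimensional Hilbert space.*

(i) *$S$ is the validity set of a proper lower semicontinuous function if and only if it is analytic. For any non-Lipschitz modulus $\omega$, the function can be taken of the form $\frac12\|\cdot\|^2+g$ with $g\in C^{1,\omega}$.*

(ii) *$S$ is the validity set of a $C^{1,1}$ function if and only if it is an $F_{\sigma\delta}$ set.*

(iii) *$S$ is the validity set of an everywhere twice Fréchet differentiable $C^{1,1}$ function if and only if it is a residual $F_{\sigma\delta}$ set.*

(iv) *$S$ is the validity set of a $C^{1,1}$ function with a strongly continuous Hessian if and only if it is a dense $G_\delta$ set. The function can be taken twice Fréchet differentiable everywhere.*

*In all four cases the function can be taken convex.*

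*Proof.* Necessity is Proposition 3.3. Sufficiency in (i) and (ii) follows from Theorems 6.1 and 5.3. In (iii) and (iv), the function $\frac12\|\cdot\|^2$ serves when $S=\mathcal H$, so assume $S\ne\mathcal H$.

For (iii), take the function (7.3). By (7.4), its gap is $8^{-j(x)}(1-s(x))$. On $S$ we have $s(x)=1$. Outside $S$ we have $s(x)<1$ and $j(x)<\infty$. So the gap vanishes exactly on $S$.

For (iv), choose the $K_j$ with union exactly $\mathcal H\setminus S$, and use only the types $(j)$. The proof of Proposition 7.3 then gives $\Lambda(\xi)=0$ for all $\xi$. The gap is $8^{-j(x)}$, which again vanishes exactly on $S$.

Since $N_n=n$, Lemma 7.1(c) gives $\sup_x\|\nabla^2h_n(x)\xi\|\to0$ for every $\xi$. The terms of $\nabla^2G_j(\cdot)\xi$ have disjoint supports, so their series converges uniformly. The sum over $j$ converges uniformly as well. Hence $\nabla^2f(\cdot)\xi$ is continuous. $\square$

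**Remark 7.5.** Every finite atomless Borel measure on $\mathcal H$ vanishes on some dense $G_\delta$ set, by outer regularity applied to a countable dense set. By (iv), the formula can thus fail almost everywhere for any such measure, even when the Fréchet Hessian exists everywhere and is strongly continuous. Norm continuity of the Hessian in [1, Corollary 6.2] cannot be replaced by these two properties together.

## 8 Conclusion and perspectives

In a separable infinite-dimensional Hilbert space, the growth-subderivative formula need not hold at a single point. This remains so for convex functions with a Lipschitz gradient and a Gâteaux Hessian everywhere, and also for convex functions with compact sublevel sets. Within $C^{1,1}$, the existence of Fréchet Hessians or the strong continuity of the Hessian restores the formula generically. Theorem 7.4 shows that nothing more can be said about the validity set in any of its four classes.

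Adly and Rockafellar asked for verifiable conditions weaker than directional compactness. Corollary 6.3 sets a limit to that program: a sufficient condition that is measurable in the values of $f$ cannot also be necessary for convex $C^1$ functions.

Two questions are left open. We do not know whether every $F_{\sigma\delta}$ set can be realized by a $C^{1,1}$ function that is twice Gâteaux differentiable everywhere; our results give the empty set and the residual ones. We have also described only the set where the gap vanishes, and it remains to determine which functions can occur as $\operatorname{crv}f$.
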